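\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,bm,algorithm}
\allowdisplaybreaks
\newcommand{\D}{\mathbb{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bz}{\bm{\zeta}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Closed-Loop Safety Certificates for Unknown Systems from Particle Markov Chains of Finite Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bayesian methods allow control laws for partially observed nonlinear systems to be certified on scenarios drawn from the posterior. The recent certificate of Lefringhausen, Daniels, Fink, and Hirche assumes that particle Markov chain Monte Carlo delivers exact posterior samples, which chains of finite length generally do not. This article removes the assumption and puts no mixing condition in its place. Before each posterior update, coupled chains are run on simulated continuations of the data, and the burn-in is doubled if they fail to meet. Although these simulations start from the sampler under examination, its total variation error is dominated by a supermartingale. With probability at least $1-\eta/\eps$ over plant and algorithm, the error never exceeds $\eps$ on an infinite horizon, under arbitrary and possibly unknown feedback. Batches of $O(\eta^{-1}\log^2 b)$ trials suffice at burn-in~$b$. Guarantees for robustness and for successful certification follow. A black-box risk bound of size $\eps$ with confidence $1-\beta$ after $T$ measurements is shown to require of order $T/(\beta\eps)$ model evaluations, which the method attains on the same example. Validity conditional on every dataset has exponential cost.
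\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

A control law for a plant that is known only through input--output data can be certified by simulating it on models drawn from the Bayesian posterior and counting constraint violations. Lefringhausen, Daniels, Fink, and Hirche~\cite{source} developed this approach for nonlinear state-space models with latent states. They draw the models by particle Markov chain Monte Carlo (PMCMC)~\cite{adh} and convert the violation count into a Clopper--Pearson bound~\cite{cp}. They also bound the probability that their synthesis procedure finds a certifiable plan. Both theorems assume independent draws from the exact posterior. A certificate for the algorithm that is actually run must overcome four obstacles:
\begin{enumerate}
\item \textbf{Finite chains:} After a finite burn-in, the law of a chain generally differs from the posterior. Running independent chains does not remove this bias, and a mode that all chains miss contributes no violations.
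\item \textbf{Unknown convergence rates:} For dynamics that are merely measurable, no mixing rate is available from which to compute a burn-in.
\item \textbf{Closed-loop data:} The inputs depend on past outputs through a policy that may be unknown or may contain the sampler itself. Replaying the recorded inputs on a model drawn from the prior does not reproduce the distribution of such data.
\item \textbf{Indefinite operation:} A receding-horizon controller updates the posterior without end, so the errors of the updates must not accumulate.
\end{enumerate}
We first describe how far existing tools go toward these requirements.

Convergence diagnostics inspect the output of the chain. They can reveal a failure, but stationarity cannot in general be detected in this way~\cite{agt,smola}. The anytime-valid bounds of~\cite{smola} accordingly need a reference sample of known accuracy from the target.

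Coupling methods bound the distance to stationarity through the meeting time of two chains~\cite{johnson,joa,bjv} and are available for PMCMC~\cite{mddj}. The bound of~\cite{bjv} is the expectation of an unbounded variable, whose empirical average misses meeting times longer than those observed. Papp and Power~\cite{pp} analyze this effect and correct it with a parametric tail model. Without information about the tail, these estimates are not confidence bounds.

Simulation-based checks use the fact that the parameter from which a dataset was simulated is an exact posterior draw for that dataset~\cite{cgr}. Grosse, Ancha, and Roy~\cite{gar} start chains from this draw to bound the sampling error on simulated data, which leaves obstacles~(3) and~(4) open. The closest idea to ours is posterior simulation-based calibration~\cite{psbc}, which draws from the current approximate posterior, simulates further data, and repeats the inference. Since the sampler under test supplies its own ground truth, that method is a consistency check and gives no error bound. Stability results for sequential inference~\cite{wg} propagate the errors of individual updates through Lipschitz constants, but bounds on these errors must be supplied.

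This article gives a rule for the burn-in, called the audit, that overcomes all four obstacles. Its contributions are as follows:
\begin{enumerate}
\item[(i)] We prove that the audit terminates for every model in the class of~\cite{source} and that, with prescribed probability, the sampler is accurate in total variation in all control cycles simultaneously (Theorem~\ref{thm:accuracy}). No mixing rate, filter stability, or knowledge of the feedback policy is assumed. We are not aware of an earlier guarantee of this kind.
\item[(ii)] We deduce both theorems of~\cite{source} without the assumption of exact samples (Theorems~\ref{thm:robust} and~\ref{thm:cert}).
\item[(iii)] The new confidence statement includes the randomness of the data, and its cost is inversely proportional to the error probability. We show that both features are unavoidable, short of exponential cost, for methods that access the dynamics only through evaluations (Theorem~\ref{thm:cost}).
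\end{enumerate}

The audit combines the simulation step of~\cite{psbc} with the coupling of~\cite{mddj}. Its analysis uses the rank argument of conformal prediction~\cite{vgs}, and spending an error budget only when a hypothesis is revised goes back to Angluin~\cite{angluin}. The new step is a supermartingale that makes it legitimate for the sampler to test itself, cycle after cycle.

\paragraph*{Outline}
Section~\ref{sec:problem} states the problem, and Section~\ref{sec:chains} describes the coupled chains. Section~\ref{sec:audit} introduces and analyzes the audit, from which Section~\ref{sec:validation} derives the certificates. Section~\ref{sec:cost} proves the lower bounds, and Section~\ref{sec:conclusion} discusses what remains open.

\paragraph*{Notation}
Vectors are set in bold, and $\bm{a}_{s:t}=(\bm{a}_s,\dots,\bm{a}_t)$. For probability measures, $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$, which bounds the difference of the integrals of any $[0,1]$-valued function. Absolute continuity is written $\mu\ll\mu'$, and $a\vee b=\max(a,b)$.

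\section{Problem Formulation}
\label{sec:problem}

We adopt the model class of~\cite{source},
\begin{subequations}\label{eq:system}
\begin{align}
\bm{x}_{t+1}&=\bm{f}_{\bth}(\bm{x}_t,\bm{u}_t,\bm{v}_t),\\
\bm{y}_t&=\bm{g}_{\bth}(\bm{x}_t,\bm{u}_t)+\bm{w}_t,
\end{align}
\end{subequations}
with measurable $\bm{f}$ and $\bm{g}$, a latent state $\bm{x}_t$, and an unknown parameter $\bth\in\mathbb{R}^{n_\theta}$ with prior density $p(\bth)$. Given $\bth$, the initial state and all noise variables are independent, $\bm{v}_t$ has law $\mathcal{V}_{\bth}$, and $\bm{w}_t$ has density $p_{\mathcal{W}}(\cdot\mid\bth)$. These distributions can be sampled, and the two densities can be evaluated. We retain the Bayesian premise of~\cite{source}.

\begin{assum}[Prior knowledge]\label{as:prior}
The pair $(\bth,\bm{x}_0)$ of the plant is drawn from the known prior.
\end{assum}

Fix times $0=t_0<t_1<t_2<\cdots$. In cycle $i\geq1$, a control law $\bm{u}_t=\bm{\pi}_i(\bm{y}_{0:t-1},\bm{u}_{0:t-1},t)$ is applied for $t_{i-1}\leq t<t_i$. Afterwards, candidates for future use can be validated on the dataset $\D_i=(\bm{u}_{0:t_i-1},\bm{y}_{0:t_i-1})$. The unknown quantities at this point are $\bz_i=(\bth,\bm{x}_{0:t_i})$. Let $\F_i$ be generated by $\D_i$ and the random numbers used up to the end of cycle~$i$, whether by our algorithms or by whoever selects the inputs.

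\begin{assum}[Causal inputs]\label{as:causal}
The collection $\mathcal{R}$ of all these random numbers is independent of the parameter, initial state, and noise of the plant. The law $\bm{\pi}_i$ is $\F_{i-1}$-measurable and can be evaluated.
\end{assum}

If the feedback policy is unknown, one takes $t_i=i$, so that $\bm{\pi}_i$ is just the recorded input value. Assumption~\ref{as:causal} then says only that the inputs have no access to the plant other than through past outputs, which is implicit in the likelihood used in~\cite{source}. For a record collected in the past, the cycles can be processed after the fact.

For a dataset $\D$ of length $t$, define
\begin{equation*}
\gamma_{\D}(\mathrm{d}\bz)=P_{\bm{u}}(\mathrm{d}\bz)\prod_{s=0}^{t-1}p_{\mathcal{W}}\big(\bm{y}_s-\bm{g}_{\bth}(\bm{x}_s,\bm{u}_s)\mid\bth\big),
\end{equation*}
where $P_{\bm{u}}$ is the prior law of $\bz=(\bth,\bm{x}_{0:t})$ under the fixed inputs in $\D$. We call $\D$ regular if the total mass $p(\D)$ of $\gamma_{\D}$ lies in $(0,\infty)$, and then write $p_{\D}=\gamma_{\D}/p(\D)$ for the posterior. Given $\mathcal{R}$, each input is a fixed function of the earlier outputs, so $\bz_i$ and the outputs have the joint law $\gamma_{\D}(\mathrm{d}\bz)\,\mathrm{d}\bm{y}$. Hence $\D_i$ is almost surely regular, and
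\begin{equation}\label{eq:bayes}
\PP(\bz_i\in\cdot\mid\D_i,\mathcal{R})=p_{\D_i}.
\end{equation}

A candidate in cycle $i$ is a measurable causal control law on the horizon $t_i,\dots,t_i+H$. Its constraint value $Z$ is a measurable function of the inputs, states, and outputs on that horizon. The task is to bound its violation probability $\nu$, that is, the probability of $Z>0$ when $\bz_i\sim p_{\D_i}$ and the future noise follows the model.

\section{Coupled Particle Markov Chains}
\label{sec:chains}

We work with particle marginal Metropolis--Hastings (PMMH), the sampler used in the case study of~\cite{source}. Fix a regular dataset $\D$ of length $t\geq1$, a number of particles $N\geq1$, and a proposal density $\kappa(\bth'\mid\bth)$ that is positive and jointly continuous, such as a Gaussian random walk. Both $N$ and $\kappa$ may depend measurably on~$\D$.

\paragraph*{Single chain}
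A bootstrap particle filter with multinomial resampling at parameter $\bth$ returns a likelihood estimate $\hat p$ and a sampled trajectory, to which $\bm{x}_t$ is appended by simulation. Let $Q_{\bth}(\mathrm{d}\bm{x},\mathrm{d}\hat p)$ be the law of this output, with $\hat p=0$ and an arbitrary trajectory if all weights vanish at some step. The chain has state $(\bz,\hat p)$. It proposes $\bth'\sim\kappa(\cdot\mid\bth)$ and $(\bm{x}',\hat p')\sim Q_{\bth'}$, and accepts with probability
\begin{equation*}
\min\left(1,\frac{\hat p'\,p(\bth')\,\kappa(\bth\mid\bth')}{\hat p\,p(\bth)\,\kappa(\bth'\mid\bth)}\right).
\end{equation*}
A \emph{cold start} draws from $p(\bth)\,\mathrm{d}\bth\,Q_{\bth}$ until $\hat p>0$. Let $q_{\D}^b$ be the law of $\bz$ after $b$ iterations from a cold start.

\paragraph*{Start from a given trajectory}
Let $\Lambda(\bz,\mathrm{d}\hat p)$ be the law of the likelihood estimate in the conditional particle filter that keeps the trajectory in $\bz$ as one ancestral line. The construction of~\cite{adh} rests on the identity
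\begin{equation}\label{eq:lift}
\hat p\,p(\bth)\,\mathrm{d}\bth\,Q_{\bth}(\mathrm{d}\bm{x},\mathrm{d}\hat p)=\gamma_{\D}(\mathrm{d}\bz)\,\Lambda(\bz,\mathrm{d}\hat p),
\end{equation}
which needs no transition densities. Indeed, let $W_s^k$ be the particle weights. Resampling along a given line $k_0,\dots,k_{t-1}$ and selecting it at the end contributes the factor $\prod_s(W_s^{k_s}/\sum_kW_s^k)$ to the law of the filter. Multiplication by $\hat p=\prod_s(N^{-1}\sum_kW_s^k)$ leaves $N^{-t}\prod_sW_s^{k_s}$. Under the remaining factors, the line follows the model dynamics and the other particles follow the conditional filter. Summing over the $N^t$ lines gives~\eqref{eq:lift}. PMMH is therefore a Metropolis--Hastings chain with invariant law $\bar p=p_{\D}(\mathrm{d}\bz)\Lambda(\bz,\mathrm{d}\hat p)$.

\paragraph*{Coupled pair}
Start one chain at $\bz$ with $\hat p\sim\Lambda(\bz,\cdot)$, and another from an independent cold start. As in~\cite{mddj}, draw the two proposed parameters from a maximal coupling, share the particle filter when they agree, and use one uniform variable for both acceptance decisions. Once equal, the chains stay equal. Let $\tau$ be their meeting time, and set
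\begin{equation*}
\varphi_b(\bz,\D)=\PP(\tau>b),\qquad d_b(\D)=\int\varphi_b(\bz,\D)\,p_{\D}(\mathrm{d}\bz).
\end{equation*}
For the empty dataset $\D_0$, let $q_{\D_0}^b$ be the prior and $d_b(\D_0)=0$. The following lemma uses standard arguments. We include the proof to show that no further condition on the model is needed.

\begin{lem}[Properties of the coupling]\label{lem:coupling}
For every regular $\D$ and every $b$, it holds that $q_{\D}^b\ll p_{\D}$ and
\begin{equation}\label{eq:coupling}
\|q_{\D}^b-p_{\D}\|\leq d_b(\D).
\end{equation}
Moreover, $d_b(\D)$ is non-increasing in $b$ and tends to zero.
\end{lem}
\begin{pf}
Let $\D$ be nonempty and draw $\bz\sim p_{\D}$. The first chain is then stationary. The chains agree at iteration $b$ unless $\tau>b$, which gives~\eqref{eq:coupling}. By~\eqref{eq:lift}, the cold-start law $\mu$ has a density $\rho\propto1/\hat p$ with respect to $\bar p$. By invariance, its law $\mu_b$ after $b$ iterations satisfies
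\begin{equation}\label{eq:tight}
\mu_b(A)\leq c\,\bar p(A)+\mu(\rho>c)
\end{equation}
for all $A$, $b$, and $c>0$. Letting $c\to\infty$ for a $\bar p$-null set $A$ proves absolute continuity.

It remains to show that $\tau<\infty$ almost surely. Let $S_R=\{|\bth|\leq R,\ 0<\hat p\,p(\bth)\leq R\}$, and let $a_R(\bth')$ and $c_R(\bth')$ be the minima over $|\bth|\leq R$ of $\kappa(\bth'\mid\bth)$ and $\kappa(\bth\mid\bth')/\kappa(\bth'\mid\bth)$, respectively. Both are positive. If both chains lie in $S_R$, they accept a common proposal with probability at least
\begin{equation*}
s_R=\int a_R(\bth')\,\EE_{Q_{\bth'}}\!\left[\min\left(1,\frac{\hat p'p(\bth')c_R(\bth')}{R}\right)\right]\mathrm{d}\bth'.
\end{equation*}
This is positive because $\int p(\bth')\EE_{Q_{\bth'}}[\hat p']\,\mathrm{d}\bth'=p(\D)>0$. Let $A_b$ be the event that $\tau>b$ and both chains lie in $S_R$ at iteration $b$. Then $s_R\PP(A_b)\leq\PP(\tau=b+1)\to0$. Together with~\eqref{eq:tight}, this yields
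\begin{equation*}
\PP(\tau=\infty)\leq(1+c)\big(1-\bar p(S_R)\big)+\mu(\rho>c).
\end{equation*}
Let $R\to\infty$ and then $c\to\infty$. \hfill$\blacksquare$
\end{pf}

Lemma~\ref{lem:coupling} provides no rate, and estimating $d_b(\D)$ directly would require the exact posterior samples that we lack. The next section controls this quantity without them.

\section{Sequential Audit of the Burn-In}
\label{sec:audit}

The audit tests the burn-in on data that the next cycle might produce. Section~\ref{subsec:procedure} specifies the test, and Section~\ref{subsec:analysis} shows that its errors do not accumulate.

\subsection{Trials and Levels}
\label{subsec:procedure}

Choose a budget $\eta\in(0,1)$ and any initial burn-in $b_0\in\mathbb{N}$. Level $j\geq0$ has the burn-in and batch size
\begin{equation}\label{eq:levels}
b_j=2^jb_0,\qquad n_j=\left\lceil\frac{(j+1)(j+2)}{\eta}\right\rceil,
\end{equation}
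so that $\sum_{j\geq0}1/n_j\leq\eta$. A \emph{trial} at level $j$ in cycle $i$ uses fresh random numbers and has three steps:
\begin{enumerate}
\item[(a)] Draw $\bz\sim q_{\D_{i-1}}^{b_j}$ with a new chain.
\item[(b)] Starting from $\bz$, simulate~\eqref{eq:system} under $\bm{\pi}_i$ up to time $t_i$. This extends $\bz$ to $\bz'$ and $\D_{i-1}$ to a dataset $\D'$.
\item[(c)] Run the coupled pair for $\D'$ from $\bz'$ and observe its meeting time $\tau$. If $\D'$ is not regular, set $\tau=\infty$.
\end{enumerate}
A \emph{batch} at level $j$ consists of $n_j$ independent trials, and $M_{i,j}$ denotes its largest meeting time. Starting from $L_0=0$, the audit selects the level
\begin{equation}\label{eq:level}
L_i=\min\Big\{j\geq L_{i-1}:\min_{L_{i-1}\leq k\leq j}M_{i,k}\leq b_j\Big\}.
\end{equation}
All scenarios of cycle $i$ are then generated by independent cold-started chains for $\D_i$ with burn-in $b_{L_i}$. For the analysis, we regard independent batches as defined at all levels, although Algorithm~\ref{alg:audit} simulates only those it needs.

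\begin{algorithm}[t]
\caption{Audit in cycle $i$}
\label{alg:audit}
\textbf{Input:} dataset $\D_{i-1}$, control law $\bm{\pi}_i$, level $L_{i-1}$\\
\textbf{Output:} level $L_i$
\begin{enumerate}
\item Set $j\gets L_{i-1}$.
\item Continue the batches already launched in this cycle up to iteration $b_j$. If all pairs of one batch have met, return~$j$.
\item Launch the batch at level $j$ and run it up to iteration $b_j$. If all its pairs have met, return~$j$.
\item Set $j\gets j+1$ and go to step~(2).
\end{enumerate}
\end{algorithm}

\subsection{Analysis}
\label{subsec:analysis}

We first compare a trial with the real cycle. Fix $i$, and let
\begin{equation*}
r_j(b)=\PP(\tau>b\mid\F_{i-1}),\qquad\bar d(b)=\EE[d_b(\D_i)\mid\F_{i-1}],
\end{equation*}
where $\tau$ is the outcome of one trial at level $j$.

\begin{lem}[Comparison with the plant]\label{lem:transfer}
Under Assumptions~\ref{as:prior} and~\ref{as:causal}, almost surely,
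\begin{equation}\label{eq:transfer}
|r_j(b)-\bar d(b)|\leq d_{b_j}(\D_{i-1})\quad\text{for all $j$ and $b$},
\end{equation}
and $r_j(b)\to0$ as $b\to\infty$ for every $j$.
\end{lem}
\begin{pf}
Condition on $\F_{i-1}$, which fixes $\D_{i-1}$ and $\bm{\pi}_i$. Let $\psi_b(\bz)\in[0,1]$ be the probability that steps~(b) and~(c), started from $\bz$, give $\tau>b$. Then $r_j(b)=\int\psi_b\,\mathrm{d}q_{\D_{i-1}}^{b_j}$. If $\bz$ is instead drawn from $p_{\D_{i-1}}$, then, by~\eqref{eq:bayes} for $i-1$, the pair $(\bz',\D')$ has the conditional law of $(\bz_i,\D_i)$. Thus
\begin{equation*}
\int\psi_b\,\mathrm{d}p_{\D_{i-1}}=\EE[\varphi_b(\bz_i,\D_i)\mid\F_{i-1}]=\bar d(b),
\end{equation*}
where the last equality uses~\eqref{eq:bayes} for $i$. Now~\eqref{eq:transfer} follows from~\eqref{eq:coupling}.

By Lemma~\ref{lem:coupling} and dominated convergence, $\bar d(b)\to0$. The non-increasing sequence $\psi_b$ therefore tends to zero $p_{\D_{i-1}}$-almost everywhere. Since $q_{\D_{i-1}}^{b_j}\ll p_{\D_{i-1}}$, it follows that $r_j(b)\to0$. \hfill$\blacksquare$
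\end{pf}

The previous error enters~\eqref{eq:transfer} with the factor one. Conditioning on a particular new measurement can amplify it, but averaging over the measurement does not. Next, we bound the error added by a batch in terms of the probability that the batch fails.

\begin{lem}[Error of a batch]\label{lem:rank}
Let $\tau_1,\dots,\tau_n$ be independent finite random variables with common survival function $r(b)=\PP(\tau_1>b)$, and let $M=\max_k\tau_k$. For every $b$,
\begin{equation*}
\EE[r(b\vee M)]\leq\frac{\PP(M>b)}{n}.
\end{equation*}
\end{lem}
\begin{pf}
Add an independent copy $\tau_0$. For $k=0,\dots,n$, let $A_k$ be the event that $\tau_k$ strictly exceeds $b$ and all of the other $n$ variables. These events are disjoint and equally likely, and $\PP(A_0)=\EE[r(b\vee M)]$. Each of $A_1,\dots,A_n$ implies $M>b$. \hfill$\blacksquare$
\end{pf}

Together, the two lemmas control the sampling error
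\begin{equation*}
\Delta_i=\big\|q_{\D_i}^{b_{L_i}}-p_{\D_i}\big\|
\end{equation*}
over the entire operation of the plant.

\begin{thm}[Time-uniform accuracy]\label{thm:accuracy}
Under Assumptions~\ref{as:prior} and~\ref{as:causal}, every audit terminates almost surely, and for every $\eps>0$,
\begin{equation}\label{eq:accuracy}
\PP\Big(\sup_{i\geq1}\Delta_i>\eps\Big)\leq\frac{\eta}{\eps},\qquad\sup_{i\geq1}\EE[\Delta_i]\leq\eta.
\end{equation}
Furthermore, for all $I\geq1$ and $j\geq0$,
\begin{equation}\label{eq:efficiency}
\PP(L_I>j)\leq2n_j\sum_{i=1}^I\EE[d_{b_j}(\D_i)].
\end{equation}
\end{thm}
\begin{pf}
If $L_{i-1}$ is finite, then so is $M_{i,L_{i-1}}$ by Lemma~\ref{lem:transfer}, and hence so is $L_i$. Termination follows by induction. Define
\begin{equation*}
e_i=d_{b_{L_i}}(\D_i),\qquad X_i=e_i+\sum_{j\geq L_i}\frac1{n_j}.
\end{equation*}
Then $X_0\leq\eta$, and $\Delta_i\leq e_i\leq X_i$ by~\eqref{eq:coupling}. We show that $(X_i)$ is a supermartingale with respect to $(\F_i)$. Fix $i$, and write $\PP'$ and $\EE'$ for conditioning on $\F_{i-1}$.

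By~\eqref{eq:bayes} and Assumption~\ref{as:causal}, the dataset $\D_i$ and the trials of cycle $i$ are independent given $\F_{i-1}$. The trials determine $L_i$, so
\begin{equation}\label{eq:step1}
\EE'[e_i]=\EE'[\bar d(b_{L_i})].
\end{equation}
For $j\geq L_{i-1}$, let
\begin{equation*}
E_j=\{M_{i,k}>b_j\text{ for all }L_{i-1}\leq k<j\}.
\end{equation*}
Let $j^*$ be the smallest $j\geq L_{i-1}$ with $M_{i,j}\leq b_{L_i}$. By~\eqref{eq:level}, $j^*\leq L_i$. The event $E_{j^*}$ occurs, since $M_{i,k}>b_{L_i}\geq b_{j^*}$ for $L_{i-1}\leq k<j^*$. Using~\eqref{eq:transfer} at level $j^*$, and then the monotonicity of $d_b$ and $r_j(b)$ in $b$, we obtain
\begin{align}
\bar d(b_{L_i})&\leq d_{b_{j^*}}(\D_{i-1})+r_{j^*}(b_{L_i})\nonumber\\
&\leq e_{i-1}+\sum_{j\geq L_{i-1}}\mathbf{1}_{E_j}\,r_j(b_j\vee M_{i,j}).\label{eq:step2}
\end{align}
Given $\F_{i-1}$, the event $E_j$ depends only on batches below level $j$ and is independent of $M_{i,j}$. Lemma~\ref{lem:rank} therefore gives
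\begin{equation}\label{eq:step3}
\EE'[\mathbf{1}_{E_j}r_j(b_j\vee M_{i,j})]\leq\frac{\PP'(E_j\cap\{M_{i,j}>b_j\})}{n_j}.
\end{equation}
On the event on the right, $M_{i,k}>b_j$ for all $L_{i-1}\leq k\leq j$. No level up to $j$ then satisfies the condition in~\eqref{eq:level}, so $L_i>j$. Combining \eqref{eq:step1}--\eqref{eq:step3} yields
\begin{equation}\label{eq:drift}
\EE'[e_i]\leq e_{i-1}+\EE'\Bigg[\sum_{L_{i-1}\leq j<L_i}\frac1{n_j}\Bigg],
\end{equation}
which is $\EE'[X_i]\leq X_{i-1}$. In particular, $\EE[X_i]\leq\eta$. Ville's inequality~\cite{ville} states that a nonnegative supermartingale satisfies $\PP(\sup_iX_i\geq\eps)\leq\EE[X_0]/\eps$. This proves~\eqref{eq:accuracy}.

Finally, if $L_I>j$, then $L_{i-1}\leq j<L_i$ for some $i\leq I$, and hence $M_{i,j}>b_j$. A union bound over the batch and~\eqref{eq:transfer} give
\begin{equation*}
\PP(M_{i,j}>b_j)\leq n_j\,\EE[d_{b_j}(\D_i)+d_{b_j}(\D_{i-1})].
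\end{equation*}
Summing over $i\leq I$ and using $d_{b_j}(\D_0)=0$ proves~\eqref{eq:efficiency}. \hfill$\blacksquare$
\end{pf}

Inequality~\eqref{eq:drift} explains why the horizon does not appear in~\eqref{eq:accuracy}: the budget is charged once for each doubling of the burn-in, however many cycles are spent at a level. Charging every cycle would require batch sizes whose reciprocals are summable over the cycles.

The bound~\eqref{eq:efficiency} shows that the audit adapts to fast coupling without knowing about it. Here $\EE[d_b(\D_i)]$ is the probability that a chain started from the true parameter and trajectory of the plant has not met a cold-started chain after $b$ iterations. Suppose that it is at most $Ce^{-b/\lambda}$ for $i\leq I$. Then, with probability at least $1-\chi$, the burn-in does not exceed the first $b_j$ for which
\begin{equation*}
b_j\geq\lambda\log(2CIn_j/\chi).
\end{equation*}
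This is $\lambda$ times a logarithmic factor, unless $b_0$ is already larger. In all cases, the first $I$ cycles launch at most $I+L_I$ batches.

\begin{rem}[Other samplers]
The proofs use PMMH only through Lemma~\ref{lem:coupling}. They apply to any other sampler, initialization, and coupling that satisfy this lemma, provided that real and simulated datasets are treated by the same rule.
\end{rem}

\section{Validation of Control Laws}
\label{sec:validation}

Since Theorem~\ref{thm:accuracy} bounds the total variation distance, one audit serves all control laws, constraints, and horizons. We now apply it to the two theorems of~\cite{source}.

\subsection{Constraint Satisfaction}

Index the validation attempts of all cycles by $a$ in a countable set. Attempt $a$ has a fixed cycle $i(a)$, a number of scenarios $K_a$, and a confidence parameter $\beta_a\in(0,1)$. A scenario consists of the output of one chain and of future noise drawn from the model. As in~\cite{source}, design and validation are kept apart.

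\begin{assum}[Fresh validation scenarios]\label{as:fresh}
Whether attempt $a$ is made, and for which candidate, is decided before its scenarios are generated with fresh random numbers.
\end{assum}

Let $\nu_a$ be the violation probability of the candidate under the exact posterior, and let $V_a$ be the number of scenarios with $Z>0$. Define $\delta_a\in(0,1)$ by
\begin{equation}\label{eq:cp}
\sum_{v=0}^{V_a}\binom{K_a}{v}\delta_a^v(1-\delta_a)^{K_a-v}=\beta_a
\end{equation}
if $V_a<K_a$, and set $\delta_a=1$ otherwise. For an attempt that is not made, set $\delta_a=1$ and $\nu_a=0$. The result of Clopper and Pearson~\cite{cp} states that $\PP(s>\delta_a)\leq\beta_a$ whenever $V_a\sim\mathrm{Binomial}(K_a,s)$.

\begin{thm}[Robustness guarantee for finite chains]\label{thm:robust}
Let Assumptions~\ref{as:prior}, \ref{as:causal}, and~\ref{as:fresh} hold, and let the burn-in be chosen by Algorithm~\ref{alg:audit}. Then, for every $\eps>0$,
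\begin{equation}\label{eq:main}
\PP\big(\nu_a\leq\delta_a+\eps\text{ for all }a\big)\geq1-\sum_a\beta_a-\frac{\eta}{\eps}.
\end{equation}
Moreover, every attempt $a$ satisfies
\begin{align}
\PP(\nu_a\leq\delta_a)&\geq1-\beta_a-K_a\eta,\label{eq:nomargin}\\
\EE[(\nu_a-\delta_a)\vee0]&\leq\beta_a+\eta.\label{eq:mean}
\end{align}
\end{thm}
\begin{pf}
Let $\mathcal{H}_a$ contain everything that precedes the generation of the scenarios of attempt $a$, and suppose the attempt is made. Given $\mathcal{H}_a$, the scenarios are independent and identically distributed. Hence $V_a\sim\mathrm{Binomial}(K_a,\tilde\nu_a)$, where $\tilde\nu_a$ is the violation probability under the law of the sampler. The probability of a violation given $\bz$ is a $[0,1]$-valued function, so $|\nu_a-\tilde\nu_a|\leq\Delta_{i(a)}$. The Clopper--Pearson property gives
\begin{equation}\label{eq:conditional}
\PP(\nu_a>\delta_a+\Delta_{i(a)}\mid\mathcal{H}_a)\leq\beta_a.
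\end{equation}
A union bound over $a$ and the first part of~\eqref{eq:accuracy} prove~\eqref{eq:main}. The variable $(\nu_a-\delta_a)\vee0$ is at most $\Delta_{i(a)}$ plus the indicator of the event in~\eqref{eq:conditional}, which proves~\eqref{eq:mean}.

The binomial laws with parameters $\nu_a$ and $\tilde\nu_a$ differ by at most $K_a\Delta_{i(a)}$ in total variation. Applying the Clopper--Pearson property to the former yields
\begin{equation*}
\PP(\nu_a>\delta_a\mid\mathcal{H}_a)\leq\beta_a+K_a\Delta_{i(a)},
\end{equation*}
and taking expectations proves~\eqref{eq:nomargin}. \hfill$\blacksquare$
\end{pf}

The robustness guarantee of~\cite[Section~4]{source} is the case $\Delta_{i(a)}=0$ of~\eqref{eq:conditional}. Without that assumption, \eqref{eq:nomargin} with $\beta_a=\beta/2$ and $\eta=\beta/(2K_a)$ gives the Clopper--Pearson certificate, with no added margin, at confidence $1-\beta$. Inequality~\eqref{eq:main} covers all certificates ever issued in closed loop. In both cases, the probability is taken over the plant and its data as well as over the algorithm, so Assumption~\ref{as:prior} is essential.

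Inequality~\eqref{eq:mean} concerns the plant directly. Suppose that the candidate is applied over its horizon whenever $\delta_a\leq\alpha$. By~\eqref{eq:bayes}, the probability that it is applied and violates the constraint is
\begin{equation}\label{eq:plant}
\EE[\nu_a\mathbf{1}\{\delta_a\leq\alpha\}]\leq\alpha+\beta_a+\eta.
\end{equation}

\subsection{Probability of Certification}

The synthesis procedure of~\cite[Section~5]{source} minimizes $(1-\omega)\EE[J]+\omega\,\mathrm{CVaR}_\alpha(Z)$ for adaptively chosen weights $\omega\in[0,1]$. Here $J$ is the cost, CVaR is the conditional value-at-risk, and both terms refer to the posterior. The analysis in~\cite[Section~5.3]{source} assumes that $J$ and $Z$ are integrable, that global minimizers are returned, and that the $(1-\alpha)$-quantile of $Z$ is bounded below uniformly in the input. It establishes two facts that do not involve the sampler:
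\begin{enumerate}
\item[(F1)] Every minimizer at weight $\omega$ has violation probability at most $\bar\nu(\omega)$, for an explicit non-increasing function $\bar\nu$ that depends on the dataset.
\item[(F2)] If no earlier candidate was certified, the $k$th of the last $n_{\mathrm{rec}}$ attempts uses a weight of at least $k/n_{\mathrm{rec}}$.
\end{enumerate}
Let the attempts of cycle $i$ share the values $K_a=K$ and $\beta_a$, and call a candidate certified if $\delta_a+\eps\leq\alpha$. As $\delta_a$ increases with $V_a$, this means $V_a\leq V^*$ for an integer $V^*$. Let $p_\eps(\omega)$ be the probability that a binomial variable with parameters $K$ and $\min(1,\bar\nu(\omega)+\eps)$ is at most $V^*$.

\begin{thm}[Certification with finite chains]\label{thm:cert}
Let the hypotheses of Theorem~\ref{thm:robust} and the synthesis assumptions above hold. With probability at least $1-\eta/\eps$, the following is true in every cycle in which the procedure is run. Conditional on the past, the data, and the audit of that cycle, a certified candidate is found with probability at least
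\begin{equation}\label{eq:cert}
1-\prod_{k=1}^{n_{\mathrm{rec}}}\left[1-p_\eps\left(\frac{k}{n_{\mathrm{rec}}}\right)\right].
\end{equation}
\end{thm}
\begin{pf}
The conditioning determines $\Delta_i$, so by~\eqref{eq:accuracy} it suffices to treat the case $\Delta_i\leq\eps$. We follow the argument of~\cite{source}. Condition further on any history without certification before the $k$th of the last $n_{\mathrm{rec}}$ attempts. By (F1) and (F2), the candidate satisfies $\tilde\nu_a\leq\bar\nu(k/n_{\mathrm{rec}})+\eps$. The binomial distribution function is non-increasing in the success probability, so this attempt fails with probability at most $1-p_\eps(k/n_{\mathrm{rec}})$. Multiplying these bounds gives~\eqref{eq:cert}. \hfill$\blacksquare$
\end{pf}

Setting $\eps=0$ in~\eqref{eq:cert} gives the bound proved in~\cite{source} for exact samples. The idealization of the synthesis step is inherited from that work and is not needed for Theorem~\ref{thm:robust}.

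\section{Cost of Certification}
\label{sec:cost}

The guarantee~\eqref{eq:plant} is inexpensive: a loss of half a percentage point requires $n_0=400$ trials, compared with the $5400$ chains of the case study in~\cite{source}. High confidence costs much more. For $\eps=10^{-2}$ and $\eta/\eps=5\cdot10^{-4}$, we have $n_0=4\cdot10^5$. With exact samples, the effort would grow only logarithmically in the inverse error probability, and the guarantee would hold for each dataset. This section shows that both advantages are lost once the samples must be computed from a general model. We use the familiar device of altering the model in a region that the algorithm does not visit (see, e.g.,~\cite[Theorem~6]{lao}).

Fix $\beta\in(0,1/256]$, $\eps\in(0,1/2]$, and $T\in\mathbb{N}$, and let $B=\lceil1/(32\beta)\rceil\geq8$. The state is $\bm{x}=(c,r,z)\in\mathbb{R}^3$ with $\bm{x}_0=\bm{0}$, all inputs are zero, $\theta$ is standard normal, and $v_t$ is uniform on $[0,1)$. The output function is $g=z/B-\lfloor z/B\rfloor$. The measurement noise has density $(B+1)/2$ on $[0,1/B)$ and $1/2$ on $[1/B,1)$. The data are $y_{0:T}$, and $Z=r_{T+1}-1/2$.

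A \emph{black-box procedure} knows all of this, but can access the measurable function $\bm{f}$ only by evaluating it at adaptively chosen points. It may be randomized, and it returns a number $\hat\delta$. The \emph{reference system} is
\begin{equation*}
\bm{f}^0(\bm{x},u,v)=(c+1,\ r,\ \lfloor z/B\rfloor),
\end{equation*}
for which $y_t=w_t$ and $\nu=0$. Let $C_s=\lfloor By_s\rfloor$, and let $m$ count the indices $s\in\{1,\dots,T\}$ with $C_s\geq1$. For the reference system, $m\sim\mathrm{Binomial}(T,(B-1)/(2B))$, with mean at least $7T/16$.

\begin{thm}[Cost of certification]\label{thm:cost}
For a black-box procedure run on the reference system, let $A$ be the event that it returns $\hat\delta\leq\eps$ after at most $N_f$ evaluations.
\begin{enumerate}
\item[(i)] If $\PP(\nu>\hat\delta)\leq\beta$ for every $\bm{f}$, and $\PP(A)\geq3/4$, then
\begin{equation*}
N_f\geq\frac{T}{1024\,\beta\eps}.
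\end{equation*}
\item[(ii)] With suitable settings, the audited validation satisfies the hypotheses of~(i) with $N_f=O(T/(\beta\eps))$, where the constant is absolute.
\item[(iii)] If $\PP(\nu>\hat\delta\mid\D)\leq\beta$ almost surely for every $\bm{f}$, then almost every reference dataset with $\PP(A\mid\D)\geq3/4$ satisfies
\begin{equation*}
N_f\geq\frac{(B+1)^m}{8\eps}.
\end{equation*}
\end{enumerate}
\end{thm}
\begin{pf}
For an integer $R\geq1$, put $G=\lfloor R/(2\eps)\rfloor$, so that $G\geq R$ and $G\geq R/(4\eps)$. For $1\leq s\leq T$ and $0\leq k<G$, define the disjoint sets of arguments
\begin{equation*}
U_{s,k}=\{c=s-1,\ k/G\leq v<(k+1)/G\}.
\end{equation*}
Let $\bm{f}^{s,k,\sigma}$ equal $(s,1,\sigma)$ on $U_{s,k}$ and $\bm{f}^0$ elsewhere. With probability $1/G$, this system takes a branch at time $s$ that causes a violation. Otherwise, it behaves like the reference system. If a dataset is $R$ times as likely on the branch as off it, then
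\begin{equation}\label{eq:hidden}
\nu=\frac{R}{R+G-1}>\frac{R}{2G}\geq\eps.
\end{equation}
For given data and random numbers, a run with $\bm{f}^0$ that avoids $U_{s,k}$ coincides with the run with $\bm{f}^{s,k,\sigma}$.

(i) Take $R=B+1$ and $\sigma\in\{1,\dots,B-1\}$. The branch shifts $y_s$ by $\sigma/B$ and changes no other output, so~\eqref{eq:hidden} holds for reference data with $C_s=\sigma$. The branch is not taken with probability at least $1/2$. Validity for $\bm{f}^{s,k,\sigma}$ thus implies
\begin{equation*}
\PP\big(A,\ C_s=\sigma,\ U_{s,k}\text{ is avoided}\big)\leq2\beta,
\end{equation*}
where the probability refers to the reference system. On $A$, at most $N_f$ of the sets $U_{s,k}$ are visited. Summing over $s$, $k$, and $\sigma$ gives
\begin{equation*}
G\,\EE[\mathbf{1}_Am]-N_f\leq2\beta\,TG(B-1)\leq TG/16.
\end{equation*}
For each $s$, we have $\PP(A,\,C_s\geq1)\geq3/4-(B+1)/(2B)\geq3/16$. Hence $\EE[\mathbf{1}_Am]\geq3T/16$ and $N_f\geq TG/8$. The claim follows from $G\geq B/(4\eps)\geq1/(128\beta\eps)$.

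(ii) Use one cycle with $t_1=T+1$, horizon $H=1$, one particle, the proposal $\kappa(\theta'\mid\theta)=p(\theta')$, and $b_0=1$. Take $\eta=\beta\eps/4$ and a single attempt with $\beta_a=\beta/2$ and $K_a=\lceil(2/\eps)\log(2/\beta)\rceil$. Return $\hat\delta=\delta_a+\eps/2$. By~\eqref{eq:main}, $\PP(\nu>\hat\delta)\leq\beta$ for every $\bm{f}$.

On the reference system, $\hat p$ is positive and depends only on the data. Both chains of a pair accept their first proposal, which they share, so $L_1=0$. Further, $V_a=0$ and $\delta_a=1-(\beta/2)^{1/K_a}\leq\eps/2$. Each of the $n_0=\lceil8/(\beta\eps)\rceil$ trials and each of the $K_a=O(1/(\beta\eps))$ scenarios uses $O(T)$ evaluations.

(iii) Fix the values of $C_1,\dots,C_T$, and take $R=(B+1)^m$ and $\sigma=\sum_{s=1}^TC_sB^{s-1}$. On the branch of $\bm{f}^{1,k,\sigma}$, the output $y_s$ is shifted by $C_s/B$ for $s=1,\dots,T$. The likelihood ratio of every reference dataset with these values is $R$, so~\eqref{eq:hidden} holds. Such datasets have positive density under $\bm{f}^{1,k,\sigma}$, and only finitely many altered systems are involved. For almost every such dataset and all $k$, conditional validity therefore gives
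\begin{equation*}
\PP(A,\ U_{1,k}\text{ is avoided}\mid\D)\leq\beta.
\end{equation*}
Summing over $k$ yields $(G-N_f)\,\PP(A\mid\D)\leq\beta G$. Thus $N_f\geq(1-4\beta/3)G\geq G/2\geq R/(8\eps)$. \hfill$\blacksquare$
\end{pf}

On the reference system, the optimal cost is therefore $\Theta(T/(\beta\eps))$, even though PMMH is exact there from the first iteration. The whole cost comes from establishing that nothing has been missed. Part~(iii) shows that a guarantee for each dataset requires a number of evaluations that is exponential in $T$ for typical data. These bounds concern general measurable dynamics and do not exclude cheaper certificates for models with additional known structure.

\section{Conclusion}
\label{sec:conclusion}

This article removes the assumption of exact posterior samples from the certificates of~\cite{source}. An audit on simulated measurements selects the burn-in, and a supermartingale bounds the resulting sampling error over an infinite horizon under arbitrary causal feedback. For black-box models, the order of the cost in the accuracy and the confidence level cannot be improved in general.

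Several questions remain. The burn-in adapts to the meeting time of the chosen coupling, which may exceed the mixing time of the chain. Under unknown feedback, each of the $T$ single-step cycles processes the whole record, and we do not know whether this additional factor of $T$ is necessary. Finally, the results are theoretical, and the method has not been evaluated numerically.

\end{document}
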